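# On the Direction of Risk Spillover: Cycles and a Characterization of Elliptical Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contribution measures such as ΔCoVaR and the difference measure ΔJMES of the joint marginal expected shortfall are used to decide which of two risks affects the other more. This paper asks when these paired comparisons fit together into a ranking. We consider all long and short portfolios of $d$ losses whose joint density is positive and continuously differentiable and satisfies a polynomial decay bound. Two negative contributions are compared by their size. For $d\ge3$ and $\alpha_0\in(1/2,1)$, we prove that the ΔCoVaR comparisons have no cycle at any pair of levels in $[\alpha_0,1)$ if and only if the density is elliptical outside an ellipsoid that gives the level-$\alpha_0$ Value-at-Risk of every portfolio. The same holds for ΔJMES, for which an arbitrarily thin band of levels starting at $\alpha_0$ suffices. In that case both measures rank portfolios by their scale parameter. For $d\ge2$ and fixed levels, we also show that every comparison that reverses the order of an explicit stand-alone index lies on a cycle. This covers ΔCoVaR, ΔCoES, ΔMES, and ΔJMES when the conditioning risk has the higher stress level.

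## 1 Introduction

A supervisor who monitors systemic risk wants to know who transmits distress and who receives it. Co-risk measures appear to answer this question, because the effect they assign to $X$ on $Y$ usually differs from the effect of $Y$ on $X$. Adrian and Brunnermeier (2016) emphasize this directionality. To serve as a ranking, however, the paired comparisons must be free of cycles.

Let $X$ and $Y$ be continuous integrable losses. Write $\mathrm{VaR}_\alpha$ for the $\alpha$-quantile and $\mathrm{ES}_\alpha=(1-\alpha)^{-1}\int_\alpha^1\mathrm{VaR}_t\,dt$ for the expected shortfall. We study the contribution measures

$$
\begin{aligned}
\Delta\mathrm{CoVaR}_{\alpha,\beta}[Y|X]&=\mathrm{VaR}_\beta\big[Y\mid X>\mathrm{VaR}_\alpha[X]\big]-\mathrm{VaR}_\beta[Y],\\
\Delta\mathrm{CoES}_{\alpha,\beta}[Y|X]&=\mathrm{ES}_\beta\big[Y\mid X>\mathrm{VaR}_\alpha[X]\big]-\mathrm{ES}_\beta[Y],\\
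\Delta\mathrm{JMES}_{\alpha,\beta}[Y|X]&=\mathbb E\big[Y\mid X>\mathrm{VaR}_\alpha[X],\,Y>\mathrm{VaR}_\beta[Y]\big]-\mathrm{ES}_\beta[Y].
\end{aligned}
$$

The first two follow Girardi and Ergün (2013) and Mainik and Schaanning (2014). The third was introduced by Pu, Zhang and Zhang (2024), extending the joint expected shortfall of Ji, Tan and Yang (2021). For $\beta=0$ the last two reduce to ΔMES, the centred version of the marginal expected shortfall of Acharya et al. (2017).

Sordo et al. (2018) compare co-risk measures through stochastic orders. The two directions within one pair are compared by Fang and Li (2018), Dhaene et al. (2022) and Pu et al. (2024). For instance, Pu et al. show that $\Delta\mathrm{JMES}[X|Y]\le\Delta\mathrm{JMES}[Y|X]$ when $X$ is smaller than $Y$ in the dispersive order and the copula is symmetric and positively dependent through stochastic ordering. Such conditions give consistent comparisons, but the marginals decide them. Pu et al. leave asymmetric copulas aside, and it is there that the direction could reveal something about dependence. Benoit et al. (2017) and Löffler and Raupach (2018) show, in particular models, that systemic risk measures can reproduce market risk measures or give misleading signals.

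In contrast with these sufficient conditions and model-specific findings, we determine exactly when the comparisons are consistent across portfolios. Our results, for the regular densities of Definition 2.1 and the direction of Definition 3.1, are as follows.

1. At fixed levels, the direction either has a cycle or follows a stand-alone index that depends only on the marginal distribution. This holds for all three measures, with $\alpha>\beta$ in the case of ΔJMES (Theorem 3.2).
2. With three or more losses, ΔCoVaR has no cycle at any levels from a given $\alpha_0>1/2$ upwards if and only if the joint density is elliptical beyond level $\alpha_0$. The same is true of ΔJMES (Theorem 4.2). The ranking is allowed to depend on the levels, and no dependence condition or finite variance is assumed.
3. With three or more losses, one pair of levels already imposes strong restrictions (Theorem 4.1). For example, two generalized Pareto tails with different shape parameters force a ΔCoVaR cycle, whatever the regular joint model (Example 5.2).

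Elliptical laws have classical characterizations through linear regression and mean–variance analysis (Hardin, 1982; Chamberlain, 1983; Eaton, 1986). Olovyanishnikov characterized them through symmetric sections; see Alfonseca and Zawalski (2025). Our hypothesis differs from these in being ordinal and in involving only tail events. Three borrowed ideas enter the proofs: Kolmogorov's cycle criterion for reversibility (Kelly, 1979), the characterization of quadrics by their cubic form, and the Borsuk–Ulam theorem.

Section 2 collects definitions and lemmas. Section 3 treats paired risks, and Section 4 states the characterization. Section 5 gives examples and Section 6 concludes. The proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Portfolios

Let $Z$ be a random vector of losses in $\mathbb R^d$, $d\ge2$. A *portfolio* is a vector $u\neq0$, with loss $X_u=u\cdot Z$. We write

$$q_\alpha(u)=\mathrm{VaR}_\alpha[X_u],\qquad h_\alpha(u)=\mathrm{ES}_\alpha[X_u].$$

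**Definition 2.1.** The vector $Z$ is *regular* if it has a positive $C^1$ density $f$ such that, for some $C,\eta>0$,

$$f(z)+(1+|z|)\,|\nabla f(z)|\le C(1+|z|)^{-d-1-\eta},\qquad z\in\mathbb R^d.\tag{2.1}$$

Examples are nondegenerate normal and skew-normal laws, Student $t$ laws with more than one degree of freedom, and their finite mixtures. Invertible affine maps and marginalization preserve regularity, with the same $\eta$.

The derivative formulas in the next lemma are standard; see Tasche (1999) and Gouriéroux et al. (2000). We verify the smoothness that we need.

**Lemma 2.2.** *Let $Z$ be regular and $\alpha\in(0,1)$. The density of $X_u$ at $t$ is positive and continuous in $(u,t)$. The function $q_\alpha(u)$ is $C^2$ in $(\alpha,u)$, and $h_\alpha(u)$ is $C^3$ in $u$. Moreover,*

$$\nabla h_\alpha(u)=\mathbb E[Z\mid X_u>q_\alpha(u)],\qquad \partial_\alpha h_\alpha=\frac{h_\alpha-q_\alpha}{1-\alpha},$$

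*and $w^\top\nabla^2h_\alpha(u)\,w>0$ unless $w$ is a multiple of $u$.*

### 2.2 Elliptical tails

**Definition 2.3.** Let $\alpha_0\in(1/2,1)$. The vector $Z$ is *elliptical beyond level $\alpha_0$* if there are $\mu\in\mathbb R^d$, a positive definite matrix $\Sigma$ and $r>0$ such that the density of $\tilde Z=\Sigma^{-1/2}(Z-\mu)$ depends only on $|z|$ for $|z|>r$, and $\mathbb P(\tilde Z_1>r)=1-\alpha_0$.

No symmetry is required inside the ellipsoid. The following three lemmas are used to recognize this structure.

**Lemma 2.4.** *Let $Z$ be regular and $r>0$. Suppose that the orthogonal projection of $Z$ onto every two-dimensional subspace has a density that is radial outside the disc of radius $r$. Then $f$ is radial outside the ball of radius $r$.*

The second lemma is a version of the Maschke–Pick–Berwald theorem (Nomizu and Sasaki, 1994). We give a direct proof under our smoothness assumptions.

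**Lemma 2.5.** *Let $d\ge3$. Let $h\in C^3$ and $e\in C^2$ be positively homogeneous of degree one on $\mathbb R^d\setminus\{0\}$. Assume that $e>0$, and that $w^\top\nabla^2h(u)\,w>0$ unless $w$ is a multiple of $u$. Put*

$$B(v|u)=\frac{h(v)-v\cdot\nabla h(u)}{e(v)}.$$

*Suppose that for all linearly independent $u,w$ there is a constant $c=c(u,w)$ with*

$$B(u-tw\,|\,u+tw)-B(u+tw\,|\,u-tw)=ct^2+o(t^3),\qquad t\downarrow0.\tag{2.2}$$

*Then $e(u)=\sqrt{u^\top\Sigma u}$ and $h(u)=\mu\cdot u+\kappa\,e(u)$ for a positive definite $\Sigma$, a vector $\mu$ and a constant $\kappa$.*

The third lemma is a known consequence of the Borsuk–Ulam theorem, which says that a continuous map $S^2\to\mathbb R^2$ takes the same value at some two antipodal points.

**Lemma 2.6.** *Every continuous function $S^2\to\mathbb R$ has a level set with a connected component that contains two antipodal points.*

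## 3 Spillover direction for paired risks

Let $D$ be one of the three contribution measures, at fixed levels, and write $D(v|u)=D[X_v|X_u]$. For $s,t>0$ we have $D(tv|su)=tD(v|u)$. Adding constants to the losses does not change $D$.

**Definition 3.1.** For linearly independent portfolios $u$ and $v$, write $u\to v$ if

$$D(v|u)>\max\{D(u|v),0\}\qquad\text{or}\qquad D(v|u)<D(u|v)\le0.$$

The arrow is *positive* if both $D(v|u)$ and $D(u|v)$ are positive. A *cycle* is a finite sequence $u_0\to u_1\to\dots\to u_n=u_0$, and it is positive if all its arrows are. The measure $D$ is *acyclic* if it has no cycle.

Thus $u\to v$ means that $u$ affects $v$ more than $v$ affects $u$. If at least one contribution is positive, this is the comparison of Pu et al. (2024). Otherwise the contribution of larger size prevails. Acyclicity is unchanged by invertible affine transformations of $Z$.

Put $\gamma=1-(1-\alpha)(1-\beta)$. For $\alpha\in(0,1)$, the *stand-alone index* $N(u)=D(u|u)$ is

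$$
N=\begin{cases}
q_\gamma-q_\beta&\text{for }\Delta\mathrm{CoVaR}_{\alpha,\beta},\ \ 0<\beta<1,\\
h_\gamma-h_\beta&\text{for }\Delta\mathrm{CoES}_{\alpha,\beta},\ \ 0\le\beta<1,\\
h_\alpha-h_\beta&\text{for }\Delta\mathrm{JMES}_{\alpha,\beta},\ \ 0\le\beta<\alpha.
\end{cases}\tag{3.1}
$$

It is positive and depends only on the distribution of $X_u$.

**Theorem 3.2.** *Let $Z$ be regular, let $D$ be one of the measures in (3.1), and let $u,v$ be linearly independent.*

*(i) If $N(u)<N(v)$, then a chain of positive arrows leads from $u$ to $v$ through nonnegative combinations of $u$ and $v$. In particular, an arrow $v\to u$ would lie on a cycle.*

*(ii) If the identity*

$$\frac{D(v|u)}{N(v)}=\frac{D(u|v)}{N(u)}\tag{3.2}$$

*fails, there is a cycle of nonnegative combinations of $u$ and $v$. One of its arrows joins positive multiples of $u$ and $v$, and all the others are positive.*

*(iii) $D$ is acyclic if and only if (3.2) holds for all linearly independent pairs. In that case $u\to v$ implies $N(u)<N(v)$.*

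So dependence can overturn the stand-alone order of two risks only by creating a cycle among their long-only portfolios.

**Remark 3.3.** Suppose that negative contributions were compared as signed numbers. For any pair with two negative contributions we would get $tv\to u$ for large $t$, and hence a cycle by (i). Even normal vectors would then have cycles. Definition 3.1 removes this trivial obstruction.

## 4 Characterization results for three or more risks

We first give necessary conditions at a single pair of levels.

**Theorem 4.1.** *Let $Z$ be regular and $d\ge3$.*

*(i) Let $\alpha\in(1/2,1)$ and $\beta\in(0,1)$. If $\Delta\mathrm{CoVaR}_{\alpha,\beta}$ is acyclic, then the ratio*

$$\varphi(u)=\frac{q_\alpha(u)-q_\beta(u)}{q_\gamma(u)-q_\beta(u)}\tag{4.1}$$

*is the same for all portfolios. When $\alpha>\beta$, it suffices that there is no positive cycle.*

*(ii) Let $0\le\beta<\alpha<1$, and suppose that (2.1) holds with $\eta>1$. If $\Delta\mathrm{JMES}_{\alpha,\beta}$ has no positive cycle, then there are $\mu$, a positive definite $\Sigma$ and $\kappa$ such that, for all $u$,*

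$$h_\alpha(u)=\mu\cdot u+\kappa\sqrt{u^\top\Sigma u},\qquad h_\beta(u)=\mu\cdot u+(\kappa-1)\sqrt{u^\top\Sigma u}.$$

The following theorem is the main result. Each pair of levels is considered separately, so the rankings at different levels are not assumed to agree.

**Theorem 4.2.** *Let $Z$ be regular, $d\ge3$ and $\alpha_0\in(1/2,1)$. The following statements are equivalent.*

*(i) $\Delta\mathrm{CoVaR}_{\alpha,\beta}$ is acyclic for every $\alpha,\beta\in[\alpha_0,1)$.*

*(ii) $\Delta\mathrm{JMES}_{\alpha,\beta}$ is acyclic for every $\alpha,\beta\in[\alpha_0,1)$.*

*(iii) $\Delta\mathrm{JMES}_{\alpha_n,\alpha_0}$ is acyclic along some sequence $\alpha_n$ that decreases strictly to $\alpha_0$.*

*(iv) $Z$ is elliptical beyond level $\alpha_0$.*

*If they hold, then for ΔCoVaR, ΔCoES and ΔJMES at any levels in $[\alpha_0,1)$, the arrow $u\to v$ implies $u^\top\Sigma u<v^\top\Sigma v$.*

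The two measures reach ellipticity by different routes. For ΔCoVaR, a topological argument shows that all portfolio tails agree up to location and scale, and (3.2) then yields affine symmetries of the density. For ΔJMES, we let the two levels merge. This locates the mean of $Z$ on every joint stress event, and a third-order expansion identifies the ellipsoid.

**Corollary 4.3.** *Let $Z$ be regular, $d\ge3$, and let $D$ be ΔCoVaR or ΔJMES. Then $D$ is acyclic at every pair of levels in $(1/2,1)$ if and only if $Z$ is elliptically distributed. If $f$ is real analytic and not elliptical, then $D$ has cycles at pairs of levels arbitrarily close to $(1,1)$.*

## 5 Examples

The first example is not regular, but it can be computed by hand. It shows that identical marginals and strong positive dependence do not prevent cycles.

**Example 5.1.** Let $E_1,E_2,E_3$ be independent standard exponential variables, and set

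$$X_1=2E_1+E_2,\qquad X_2=2E_2+E_3,\qquad X_3=2E_3+E_1.$$

Each pair has a $\mathrm{TP}_2$ density, since it is a composition of $\mathrm{TP}_2$ kernels through the shared summand. Hence all ΔJMES values between them are nonnegative (Pu et al., 2024, Section 3.2).

Take $\alpha=\beta\in(0,1)$ and let $q>0$ be the common VaR. Conditioning on $E_2=s$ gives

$$
\begin{aligned}
\mathbb E[X_2-X_1;\,X_1>q,\,X_2>q]
&=\int_0^\infty e^{-s-(q-s)_+/2-(q-2s)_+}\big[(2s-q)_+-(s-q)_+-1\big]\,ds\\
&=e^{-q}\Big(\tfrac{16}{3}e^{q/4}+\tfrac23e^{-q/2}-q-6\Big).
\end{aligned}
$$

This is positive, because $e^x>1+x$ for $x\ne0$. By cyclic symmetry, $X_1\to X_2\to X_3\to X_1$ at every common level.

**Example 5.2.** Let $1/2<\beta<\alpha<1$. Suppose that a loss has a generalized Pareto tail, so that $\mathrm{VaR}_t=a+b(1-t)^{-\xi}$ for $t\ge\beta$, with $b,\xi>0$. Its ratio (4.1) equals

$$\frac{A^\xi-1}{B^\xi-1},\qquad\text{where }1<A=\frac{1-\beta}{1-\alpha}<B=\frac1{1-\alpha}.$$

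This is strictly decreasing in $\xi$. Now take any regular $Z$ with $d\ge3$ in which two components have such tails with different shape parameters. By Theorem 4.1(i), $\Delta\mathrm{CoVaR}_{\alpha,\beta}$ has a positive cycle. Pu et al. (2024) fit tails of this kind to stock indices, and one of their choices of levels is $(\alpha,\beta)=(0.97,0.95)$.

## 6 Concluding remarks

For three or more regular losses, the directions given by ΔCoVaR or ΔJMES are consistent across all portfolios at every tail level exactly when the tails are elliptical. They then compare scale parameters only. In every other regular model, the paired comparisons at some tail levels cannot be represented by any score of systemic importance.

Several questions remain. We have not settled Theorem 4.2 for $d=2$, for a single pair of levels, or for long-only portfolios. For ΔCoES we have proved Theorem 3.2 and the sufficiency of elliptical tails, but not their necessity.

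## Appendix A. Proofs of main results

### A.1 Proof of Lemma 2.2

After a rotation we may work near a vector $u$ with $u_1>0$. Write $z=(z_1,\bar z)$, $u=(u_1,\bar u)$ and $\tau=(t-\bar u\cdot\bar z)/u_1$. For $\psi=f$ or $\psi=z_if$,

$$\int_{u\cdot z>t}\psi=\int_{\mathbb R^{d-1}}\int_\tau^\infty\psi\,dz_1\,d\bar z.$$

The first two derivatives of $\tau$ in $(u,t)$ are $O(1+|\bar z|)$. By (2.1), those of the inner integral are $O((1+|\bar z|)^{-(d-1)-\eta})$, locally uniformly in $(u,t)$. Hence $\mathbb P(X_u>t)$ and $\mathbb E[Z;X_u>t]$ are $C^2$ in $(u,t)$. The $t$-derivative of the former is negative, so $q_\alpha(u)$ is $C^2$ by the implicit function theorem.

Differentiating $h_\alpha=q_\alpha+\mathbb E(X_u-q_\alpha)_+/(1-\alpha)$ gives both formulas, and shows that $\nabla h_\alpha$ is $C^2$.

Let $\Pi=\{z:u\cdot z=q_\alpha(u)\}$ and $\zeta(z)=w\cdot(z-\nabla q_\alpha(u))$. Differentiating $\mathbb P(X_u>q_\alpha(u))=1-\alpha$ in direction $w$ gives $\int_\Pi\zeta f=0$. Therefore

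$$(1-\alpha)\,|u|\;w^\top\nabla^2h_\alpha(u)\,w=\int_\Pi(w\cdot z)\,\zeta f=\int_\Pi\zeta^2f,$$

which is positive unless $w$ is a multiple of $u$. ∎

### A.2 Proof of Lemma 2.4

Let $|u|=1$, $\rho>r$ and $\Pi=\{z:u\cdot z=\rho\}$. Consider the finite measure with density $f$ on $\Pi$. For a unit vector $w\perp u$, its image under $z\mapsto w\cdot z$ has density $y\mapsto g(\rho,y)$, where $g$ is the density of $(X_u,X_w)$. This function is even by assumption. By the Cramér–Wold theorem and continuity, $f|_\Pi$ is symmetric about $\rho u$.

Now let $|z|=|z'|$ and $|z+z'|>2r$. Taking $\rho u=(z+z')/2$ gives $f(z)=f(z')$. So $f$ is locally constant, and hence constant, on each sphere of radius greater than $r$. ∎

### A.3 Proof of Lemma 2.5

Let primes denote derivatives at $u$ in direction $w$. By Euler's identity and Taylor's formula, the numerator of $B(u\pm tw\,|\,u\mp tw)$ is

$$2t^2h''\mp\tfrac23t^3h'''+o(t^3).$$

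Thus the left side of (2.2) equals $\frac{4}{3e^2}(eh'''+3e'h'')\,t^3+o(t^3)$. It follows that $eh'''+3e'h''=0$.

Restrict $h$ and $e$ to an affine hyperplane that misses the origin. It has dimension $n=d-1\ge2$, and the Hessian $(h_{ij})$ is positive definite on it. Polarization gives

$$e\,h_{ijk}+e_ih_{jk}+e_jh_{ik}+e_kh_{ij}=0.\tag{A.1}$$

In particular $h$ is $C^4$. Differentiate (A.1) in coordinate $l$, and subtract the same equation with $k$ and $l$ exchanged. This leaves

$$e_{il}h_{jk}+e_{jl}h_{ik}=e_{ik}h_{jl}+e_{jk}h_{il}.$$

Contracting with the inverse matrix $(h^{jk})$ gives $e_{il}=\lambda h_{il}$ for a scalar function $\lambda$.

Locally $\nabla h$ is a diffeomorphism, and the $C^1$ map $T=\nabla e\circ(\nabla h)^{-1}$ has Jacobian matrix $\lambda I$. So each $T_i$ depends only on the $i$th variable, and $T_1'=T_2'$. Hence $\lambda$ is constant, and $e-\lambda h$ is affine on the hyperplane. Multiplying (A.1) by $\lambda$ now gives $(e^2)_{ijk}=0$.

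By homogeneity, on each open half-space whose boundary contains the origin, $e^2$ is a quadratic form and $e-\lambda h$ is linear. The forms and the constants $\lambda$ agree on overlaps, because $h$ is not linear on any open set. So both statements hold globally. Since $e>0$, the quadratic form is positive definite and $\lambda\ne0$. ∎

### A.4 Proof of Lemma 2.6

Let $\varphi$ be the function and fix $n\ge1$. Cover $S^2$ by the connected components of the open sets $\{|\varphi-k/n|<1/n\}$, $k\in\mathbb Z$. No point lies in more than two members. A partition of unity subordinate to a finite subcover therefore maps $S^2$ into a finite graph, the nerve of the subcover.

As $S^2$ is simply connected, this map lifts to the universal covering tree. The image of the lift lies in a finite subtree, which embeds in the plane. By the Borsuk–Ulam theorem two antipodal points have the same image, so they lie in a common member $U_n$ of the cover.

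Along a subsequence, the closures of the $U_n$ converge in the Hausdorff metric. The limit is connected and contains two antipodal points, and $\varphi$ is constant on it. ∎

### A.5 Proof of Theorem 3.2

**Proof of (i).** Put $u_t=(1-t)u+tv$. We first show that, uniformly in $s,t\in[0,1]$,

$$D(u_t|u_s)=N(u_t)+o(\varepsilon),\qquad \varepsilon=|t-s|\to0.\tag{A.2}$$

Write $Y=X_{u_t}$, $q=q_\alpha(u_t)$, $A=\{X_{u_s}>q_\alpha(u_s)\}$ and $B=\{Y>q\}$. Both events have probability $1-\alpha$. By Lemma 2.2, the variables $Y-q$ and $X_{u_s}-q_\alpha(u_s)$ differ by at most $\varepsilon R$, where $R$ is a constant multiple of $1+|Z|$.

Hence $|Y-q|\le\varepsilon R$ on $A\triangle B$. This event is therefore contained in $\{|Y-q|\le\sqrt\varepsilon\}\cup\{R\ge1/\sqrt\varepsilon\}$, and its probability tends to zero uniformly. Since $R$ is integrable,

$$\mathbb E\big[|Y-q|;\,A\triangle B\big]=o(\varepsilon).\tag{A.3}$$

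We treat the three measures in turn.

- **ΔCoES.** Apply (A.3) to $(Y-c)_+-(q-c)_+$. This shows that $\mathbb E[(Y-c)_+|A]-\mathbb E[(Y-c)_+|B]=o(\varepsilon)$ uniformly in $c$. The formula $\mathrm{ES}_\beta[Y]=\inf_c\{c+\mathbb E(Y-c)_+/(1-\beta)\}$ gives (A.2).

- **ΔCoVaR.** For fixed $\delta>0$, Markov's inequality gives $\mathbb P(Y>y|A)-\mathbb P(Y>y|B)=o(\varepsilon)$ uniformly in $y\ge q+\delta$. The $\beta$-quantile of $Y$ given $B$ is $q_\gamma(u_t)$. It exceeds $q$ by a uniform margin, and the density of $Y$ near it is uniformly bounded below. So the two conditional quantiles differ by $o(\varepsilon)$.

- **ΔJMES.** Let $A'=A\cap\{Y>q_\beta(u_t)\}$. As $\beta<\alpha$, both $A\setminus A'$ and $A'\triangle B$ lie in $A\triangle B$, and $|Y-q|$ is bounded away from zero on $A\setminus A'$. Thus $\mathbb P(A')=1-\alpha+o(\varepsilon)$ and $\mathbb E[Y-q;A']=\mathbb E[Y-q;B]+o(\varepsilon)$, which gives (A.2).

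Now let $\theta=N(v)/N(u)>1$. For $k=0,\dots,n$, let $w_k$ be the positive multiple of $u_{k/n}$ with $N(w_k)=\theta^{k/n}N(u)$. Then $w_0=u$ and $w_n=v$. For large $n$, by (A.2) and homogeneity, all contributions between neighbours are positive and

$$\frac{D(w_{k+1}|w_k)}{D(w_k|w_{k+1})}=\theta^{1/n}\big(1+o(1/n)\big)>1.$$

**Proof of (ii).** Rescale so that $N(u)=N(v)$. The two contributions then differ, so there is an arrow between $u$ and $v$, say $v\to u$. It persists when $v$ is replaced by $tv$ with $t>1$ close to one. Part (i) supplies a positive chain from $u$ to $tv$.

**Proof of (iii).** Necessity follows from (ii). Conversely, under (3.2) the two contributions are $kN(v)$ and $kN(u)$ for the same number $k$. Then $u\to v$ forces $N(u)<N(v)$, which excludes cycles. ∎

### A.6 Proof of Theorem 4.1

**Proof of (i).** For unit vectors $u,v$ put

$$P(u,v)=\mathbb P\big(X_u>q_\alpha(u),\,X_v>q_\alpha(v)\big),\qquad c=(1-\alpha)(1-\beta).$$

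The function $P$ is continuous and symmetric, and $P(u,u)=1-\alpha>c>0=P(u,-u)$.

Suppose that $P(u,v)=c$. Then $u$ and $v$ are linearly independent, and

$$D(v|u)=q_\alpha(v)-q_\beta(v),\qquad D(u|v)=q_\alpha(u)-q_\beta(u).$$

Both are positive if $\alpha>\beta$. Under either hypothesis, Theorem 3.2(ii) therefore gives

$$P(u,v)=c\ \Longrightarrow\ \varphi(u)=\varphi(v).\tag{A.4}$$

Let $S$ be the unit sphere of any three-dimensional subspace. By Lemma 2.6, some level set $\{\varphi=t\}$ in $S$ has a component $\Gamma$ that meets $-\Gamma$. Suppose that $\Gamma\ne S$. The closed set $\Gamma\cap(-\Gamma)$ then has a boundary point $y$. After replacing $y$ by $-y$ if necessary, $y$ is a boundary point of $\Gamma$, and $\pm y\in\Gamma$.

There are points $v$ arbitrarily near $y$ with $\varphi(v)\neq t$, since otherwise $\Gamma$ would contain a neighbourhood of $y$. For such $v$ close enough to $y$, we have $P(v,y)>c>P(v,-y)$. As $\Gamma$ is connected, $P(v,x)=c$ for some $x\in\Gamma$. This contradicts (A.4).

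So $\varphi$ is constant on $S$. Any two directions lie in such a sphere, and the claim follows.

**Proof of (ii).** Fix linearly independent $u_0,w$. For small $t>0$, let $(u,v)=(u_0-tw,u_0+tw)$ or the reversed pair. Consider the event

$$F=\{X_u>q_\alpha(u),\ X_v\le q_\beta(v)\}.$$

On $F$ we have $0<X_u-q_\alpha(u)\le2t|X_w|$ and $t|X_w|\ge\delta$, where $\delta>0$ does not depend on $t$. Hence also $1+|X_v|\le Ct|X_w|$ on $F$. The density of $(X_u,X_w)$ satisfies (2.1) with $d=2$, uniformly in small $t$. Therefore

$$\mathbb E[1+|X_v|;F]\le C'\int_{|y|\ge\delta/t}t^2y^2\,|y|^{-3-\eta}\,dy=O(t^{2+\eta})=o(t^3).$$

It follows that $D(v|u)=v\cdot\nabla h_\alpha(u)-h_\beta(v)+o(t^3)$. In the notation of Lemma 2.5, with $h=h_\alpha$ and $e=N=h_\alpha-h_\beta$, this reads

$$D(v|u)/N(v)=1-B(v|u)+o(t^3).$$

Both contributions are positive for small $t$, so Theorem 3.2(ii) gives (3.2). This is (2.2) with $c=0$, and Lemma 2.5 completes the proof. ∎

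### A.7 Proof of Theorem 4.2

Clearly (ii) implies (iii). We prove the remaining implications.

#### Proof that (iv) implies (i), (ii) and the last assertion

We may assume that $\mu=0$ and $\Sigma=I$. At levels in $[\alpha_0,1)$, the VaR and ES of $X_u$ are constant multiples of $|u|$, and every conditioning event lies outside the ball of radius $r$. For unit vectors $u$ and $v$, the reflection exchanging them preserves $f$ outside this ball. Hence $D(v|u)=D(u|v)$ for each of the three measures.

For general $u$ and $v$ this becomes $D(v|u)/|v|=D(u|v)/|u|$. So $u\to v$ implies $|u|<|v|$, and there is no cycle.

#### Proof that (i) implies (iv)

*Step 1: all tails agree up to location and scale.* Let $s_0=-\log(1-\alpha_0)$. For $s>s_0$, regard $x_s=q_{1-e^{-s}}$ as a point in the vector space of functions of $u$. These points are distinct. By Theorem 4.1(i), the points $x_s$, $x_t$ and $x_{s+t}$ are collinear whenever $s\neq t$. By induction, the line through $x_s$ and $x_t$ contains $x_{t+js}$ for every integer $j\ge0$.

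Fix $\delta>0$. For integers $k$ with $k\delta>s_0$, let $L_k$ be the line through $x_{k\delta}$ and $x_{(k+1)\delta}$. Since

$$k^2+k+1=(k+1)+k\cdot k=(k+2)+(k-1)(k+1),$$

both $L_k$ and $L_{k+1}$ contain $x_{(k^2+k+1)\delta}$. Both also contain $x_{(k+1)\delta}$, so they coincide. Taking $\delta=2^{-i}$ and using continuity, we find that all the $x_s$ lie on one line. Thus

$$q_\alpha(u)=m(u)+\sigma(u)\,Q(\alpha),\qquad\alpha\in[\alpha_0,1).$$

Here $m=q_{\alpha_0}$ and $\sigma>0$ are $C^2$ and positively homogeneous, and $Q$ is an increasing bijection from $[\alpha_0,1)$ onto $[0,\infty)$.

*Step 2: reflections.* Put $\ell_u(z)=(u\cdot z-m(u))/\sigma(u)$, and write $\ell_u$ also for $\ell_u(Z)$. Let $u,v$ be linearly independent. Take $x>0$ and $y\in\mathbb R$ with

$$\mathbb P(\ell_v>y\mid\ell_u>x)<1-\alpha_0.$$

Choose $\alpha$ with $Q(\alpha)=x$, and let $1-\beta$ be this conditional probability. Then $\alpha,\beta\in(\alpha_0,1)$ and $D(v|u)=\sigma(v)(y-Q(\beta))$.

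The index $N$ is proportional to $\sigma$, so (3.2) gives $D(u|v)=\sigma(u)(y-Q(\beta))$. This means that $\mathbb P(\ell_u>y\mid\ell_v>x)=1-\beta$. Hence

$$\mathbb P(\ell_u>x,\ \ell_v>y)=\mathbb P(\ell_u>y,\ \ell_v>x).$$

The condition on $(x,y)$ is open, so we may differentiate in $x$ and $y$.

Fix a plane of portfolios. Identify it with $\mathbb R^2$, replace $Z$ by its projection onto it, and call the projected density $g$. Let $R_{uv}$ be the affine involution of the plane that exchanges $\ell_u$ and $\ell_v$. We have shown that

$$g(R_{uv}z)=g(z)\quad\text{if}\quad\ell_u(z)>0\ \text{ and }\ \mathbb P(X_v>v\cdot z\mid X_u>u\cdot z)<1-\alpha_0.\tag{A.5}$$

*Step 3: a vector field on each half-plane.* Index the unit vectors of the plane by their angles, and put $H_b=\{\ell_b>0\}$. Fix $b$ and a bounded open set $U$ whose closure lies in $H_b$.

The conditional probability in (A.5) is continuous in $(u,v,z)$ and vanishes when $v=-u$. So we can fix $a\ne b+\pi$ close to $b+\pi$ such that $g\circ R_{ca}=g$ on $U$ for all $c$ near $b$.

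Put $M_c=R_{ca}R_{ba}$. This affine map is $C^1$ in $c$, equals the identity at $c=b$, and satisfies $\ell_c\circ M_c=\ell_b$. For $z\in U$ and $c$ near $b$ we have $M_cz\in U$, and so

$$g(M_cz)=g(R_{ca}M_cz)=g(R_{ba}z)=g(z).$$

Differentiating at $c=b$ gives an affine vector field $V$ with

$$V\cdot\nabla g=0\ \text{ on }U,\qquad V\cdot\nabla\ell_b=-\partial_b\ell_b\ \text{ on }\mathbb R^2.\tag{A.6}$$

The affine fields satisfying (A.6) form a nonempty affine subspace of a six-dimensional space. It shrinks as $U$ grows, so it stabilizes as $U$ exhausts $H_b$. Hence some field $V_b$ satisfies (A.6) with $U=H_b$. It is not constant, because $\partial_b\ell_b$ is not.

*Step 4: the fields generate one rotation.* The two components of $V_b$ have no common nonconstant factor. Otherwise $V_b$ would be a scalar affine function times a fixed vector, and $g$ would be constant along a half-line in $H_b$. That is impossible, since $g$ is positive and vanishes at infinity.

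Let $b$ and $c$ be directions that are not opposite. Then $H_b\cap H_c$ is convex, open and unbounded, so $\nabla g\neq0$ on a nonempty open subset of it. The polynomial $\det(V_b,V_c)$ vanishes on that subset, and hence identically. By coprimality and comparison of degrees, $V_c$ is a nonzero constant multiple of $V_b$.

So all the $V_b$ are multiples of one affine field $V$, whose linear part $A$ is nonzero. We have $V\cdot\nabla g=0$ on $\bigcup_bH_b$, and this union contains the complement of some closed disc $K$.

If $|z|$ is large, then $g(z)<\min_Kg$. The orbit of $V$ through $z$ then never meets $K$ and stays in a bounded level set of $g$. Taking differences of such orbits shows that $e^{tA}$ is bounded for $t\in\mathbb R$. Thus $A$ has nonzero imaginary eigenvalues. In suitable affine coordinates $\tilde z$, the field $V$ generates the rotations about the origin.

Write $\ell_b=\xi(b)\cdot\tilde z-r(b)$. The second equation of (A.6) gives $r'=0$ and $\xi'\perp\xi$, so $r$ and $|\xi|$ are constant. In the original coordinates this says the following about our plane:

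- $\sigma$ is a Euclidean norm;
- $m(u)=\mu\cdot u+r\sigma(u)$ for some $\mu$;
- $g(z)$ depends only on the dual norm $\sigma^*(z-\mu)$ wherever this norm exceeds $r$.

*Step 5: conclusion.* We have $r=(m(u)+m(-u))/(2\sigma(u))$, which is positive because $\alpha_0>1/2$. Any two portfolios lie in a common plane, so $r$ is the same for all planes. For the same reason, $m-r\sigma$ is linear on $\mathbb R^d$ and $\sigma$ satisfies the parallelogram law.

After an affine transformation of $Z$, we thus have $\sigma(u)=|u|$ and $q_{\alpha_0}(u)=r|u|$, and every planar projection is radial outside the disc of radius $r$. Lemma 2.4 gives (iv).

#### Proof that (iii) implies (iv)

In this part write $q=q_{\alpha_0}$, $h=h_{\alpha_0}$, $e=h-q>0$ and $p=1-\alpha_0$. Put

$$\ell_u=\frac{X_u-q(u)}{e(u)},\qquad H_u=\{\ell_u>0\}.$$

*Step 1: merging the levels.* Identity (3.2) holds at the levels $(\alpha_n,\alpha_0)$, with index $N_n=h_{\alpha_n}-h$. By Lemma 2.2, $N_n/(\alpha_n-\alpha_0)\to e/p$. Letting $n\to\infty$ shows that

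$$\frac{\Delta\mathrm{JMES}_{\alpha_0,\alpha_0}[X_v|X_u]}{e(v)}=\mathbb E[\ell_v\mid H_u\cap H_v]-1$$

is symmetric in $u$ and $v$. Hence, for all linearly independent $u,v$,

$$\mathbb E[\ell_v-\ell_u;\,H_u\cap H_v]=0.\tag{A.7}$$

*Step 2: the ellipsoid.* With $B$ as in Lemma 2.5, Lemma 2.2 gives $\mathbb E[\ell_v;H_u]=p\,(1-B(v|u))$. Since $2\cdot\mathbf 1_{H_u\cap H_v}=\mathbf 1_{H_u}+\mathbf 1_{H_v}-\mathbf 1_{H_u\triangle H_v}$, equation (A.7) becomes

$$p\,\big[B(u|v)-B(v|u)\big]=\mathbb E[\ell_v-\ell_u;\,H_u\triangle H_v].\tag{A.8}$$

Take $u=u_0-tw$ and $v=u_0+tw$, where $u_0,w$ are linearly independent and $t>0$. Put

$$\xi_t=\frac{\ell_v+\ell_u}{2},\qquad\zeta_t=\frac{\ell_v-\ell_u}{2t}.$$

Up to a null set, $H_u\triangle H_v=\{|\xi_t|<t|\zeta_t|\}$.

The limit $(\xi_0,\zeta_0)$ as $t\downarrow0$ is an invertible affine image of $(X_{u_0},X_w)$, so it is regular. As $q$ and $e$ are $C^2$, the pair $(\xi_t,\zeta_t)$ is the image of $(\xi_0,\zeta_0)$ under an affine map that differs from the identity by $o(t)$. By (2.1), their densities satisfy

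$$|g_t(x,y)-g_0(x,y)|\le o(t)\,(1+|y|)^{-3-\eta}.$$

The right side of (A.8) therefore equals

$$2t\int_{\mathbb R}y\int_{-t|y|}^{t|y|}g_0(x,y)\,dx\,dy+o(t^3).$$

The inner integral is $2t|y|\,g_0(0,y)$ plus a remainder. For fixed $y$ the remainder is $o(t^2)$, because $g_0$ is $C^1$ and the interval is symmetric. It is also bounded by $Ct^2y^2(1+|y|)^{-4-\eta}$. By dominated convergence, the right side of (A.8) is $ct^2+o(t^3)$ for a constant $c$.

So Lemma 2.5 applies. After an affine transformation of $Z$ we have $e(u)=|u|$ and $q(u)=r|u|$, and $r>0$ because $\alpha_0>1/2$.

*Step 3: rotation invariance.* Fix a plane of portfolios and replace $Z$ by its projection onto it. Let $n_a=(\cos a,\sin a)$ and $H_a=\{n_a\cdot Z>r\}$. For $0<b-a<\pi$ put

$$P(a,b)=\mathbb P(H_a\cap H_b),\qquad W(a,b)=\mathbb E[Z;\,H_a\cap H_b].$$

By (A.7), $n_a\cdot W=n_b\cdot W$, so $W$ lies on the bisector of $n_a$ and $n_b$. Call this common value $K(a,b)$. Then

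$$L:=K-rP=\mathbb E[(n_a\cdot Z-r)_+;H_b]=\mathbb E[(n_b\cdot Z-r)_+;H_a].$$

Differentiating the first expectation in $a$ and the second in $b$ gives

$$\partial_aL=n_a'\cdot W=K\tan\frac{b-a}2,\qquad\partial_bL=n_b'\cdot W=-K\tan\frac{b-a}2.$$

These derivatives are continuous and sum to zero, so $L$ depends only on $b-a$. The same formulas show that $K$ depends only on $b-a$. Hence so does $P=(K-L)/r$.

A point $z$ with $|z|>r$ is determined by the two endpoints of the arc $\{c:n_c\cdot z>r\}$. For $a_1<a_2<b_1<b_2<a_1+\pi$, the probability that the arc of $Z$ starts in $[a_1,a_2)$ and ends in $(b_1,b_2]$ is

$$P(a_2,b_1)-P(a_1,b_1)-P(a_2,b_2)+P(a_1,b_2).$$

These rectangles determine the law outside the disc of radius $r$, and a rotation shifts all four angles equally. So the projected density is radial outside the disc. Lemma 2.4 gives (iv). ∎

### A.8 Proof of Corollary 4.3

An elliptical $Z$ is elliptical beyond every level, so sufficiency follows from Theorem 4.2.

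Conversely, suppose that $Z$ is elliptical beyond every $\alpha_0>1/2$. For $\alpha\ge\alpha_0$ we have $q_\alpha(u)=\mu\cdot u+r_\alpha\sqrt{u^\top\Sigma u}$. Hence $\mu$ and $\Sigma$ can be chosen independently of $\alpha_0$. Moreover,

$$2r_\alpha\sqrt{u^\top\Sigma u}=q_\alpha(u)-q_{1-\alpha}(u)\to0\qquad\text{as }\alpha\downarrow1/2.$$

So the ellipsoids shrink to a point, and $Z$ is elliptical.

Finally, a real analytic function that is invariant under orthogonal maps outside a ball is invariant under them everywhere. An analytic density that is not elliptical is therefore not elliptical beyond any level. Theorem 4.2 then gives a cycle at some levels in $[\alpha_0,1)$, for every $\alpha_0\in(1/2,1)$. ∎

## References

Acharya, V. V., Pedersen, L. H., Philippon, T. and Richardson, M. (2017). Measuring systemic risk. *Review of Financial Studies* 30, 2–47.

Adrian, T. and Brunnermeier, M. K. (2016). CoVaR. *American Economic Review* 106, 1705–1741.

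Alfonseca, M. A. and Zawalski, B. (2025). On Bezdek's conjecture for high-dimensional convex bodies with an aligned center of symmetry. arXiv:2501.06337.

Benoit, S., Colliard, J.-E., Hurlin, C. and Pérignon, C. (2017). Where the risks lie: a survey on systemic risk. *Review of Finance* 21, 109–152.

Chamberlain, G. (1983). A characterization of the distributions that imply mean–variance utility functions. *Journal of Economic Theory* 29, 185–201.

Dhaene, J., Laeven, R. J. A. and Zhang, Y. (2022). Systemic risk: conditional distortion risk measures. *Insurance: Mathematics and Economics* 102, 126–145.

Eaton, M. L. (1986). A characterization of spherical distributions. *Journal of Multivariate Analysis* 20, 272–276.

Fang, R. and Li, X. (2018). Some results on measures of interaction between paired risks. *Risks* 6, 88.

Girardi, G. and Ergün, A. T. (2013). Systemic risk measurement: multivariate GARCH estimation of CoVaR. *Journal of Banking and Finance* 37, 3169–3180.

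Gouriéroux, C., Laurent, J.-P. and Scaillet, O. (2000). Sensitivity analysis of Values at Risk. *Journal of Empirical Finance* 7, 225–245.

Hardin, C. D. (1982). On the linearity of regression. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 61, 293–302.

Ji, L., Tan, K. S. and Yang, F. (2021). Tail dependence and heavy tailedness in extreme risks. *Insurance: Mathematics and Economics* 99, 282–293.

Kelly, F. P. (1979). *Reversibility and Stochastic Networks*. Wiley.

Löffler, G. and Raupach, P. (2018). Pitfalls in the use of systemic risk measures. *Journal of Financial and Quantitative Analysis* 53, 269–298.

Mainik, G. and Schaanning, E. (2014). On dependence consistency of CoVaR and some other systemic risk measures. *Statistics and Risk Modeling* 31, 49–77.

Nomizu, K. and Sasaki, T. (1994). *Affine Differential Geometry*. Cambridge University Press.

Pu, T., Zhang, Y. and Zhang, Y. (2024). On joint marginal expected shortfall and associated contribution risk measures. *Quantitative Finance*; arXiv:2405.07549.

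Sordo, M. A., Bello, A. J. and Suárez-Llorens, A. (2018). Stochastic orders and co-risk measures under positive dependence. *Insurance: Mathematics and Economics* 78, 105–113.

Tasche, D. (1999). Risk contributions and performance measurement. Working paper, Technische Universität München.
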